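# A short proof of the mean value theorem for semidifferentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Castellani and Pappalardo (J Glob Optim 46:503–508, 2010) gave a mean value inequality for lower G-semidifferentiable functions on $\mathbb{R}^n$, assuming that the class G has a boundedness property (B) and a directional property (D). We derive it directly from the definition, by one minimization on a segment and one use of (D). Property (B) is not needed, either in the theorem or in its applications to Lipschitz continuity, monotonicity and quasiconvexity.

**Keywords** Semidifferentiable functions · Mean value theorem · Dini derivative

## 1 Introduction

Giannessi [3] proposed to treat generalized derivatives as best one-sided approximations within a prescribed class G of positively homogeneous functions. Yen [6] described the resulting semiderivatives for several basic classes; he also wrote a paper on a mean value theorem in this setting [7], which we have not been able to consult. In 2010, Castellani and Pappalardo [1, Theorem 2] obtained a mean value inequality for all classes with two properties, called (B) and (D). Their proof, the only one of this statement known to us, passes through a Rolle-type theorem, a third property (N), the notion of order of approximation, and an auxiliary class of functions of one variable.

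The purpose of this note is to give a proof which needs none of these devices and does not use (B). Its two ingredients have earlier sources. The first, minimizing the function minus its chord, is the classical argument behind Diewert's mean value theorem for Dini derivatives [2]; we use it in the form found in [4, Lemma 3.1] and [5, Proposition 1]. The second, contradicting maximality by a perturbation taken from (D), comes from [1]. The simplification is to perturb only at the minimum point and only along the forward ray, where minimality already supplies the required inequality. This also closes a gap, since the Rolle-type theorem of [1] does not hold as stated (Remark 1).

We first fix the terminology. Let $\mathcal{G}$ be the set of functions $g:\mathbb{R}^n\to\mathbb{R}$ with $g(tu)=tg(u)$ for all $u$ and all $t>0$; in particular $g(0)=0$. We write $[x_1,x_2)=\{x_1+t(x_2-x_1):0\le t<1\}$.

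**Definition 1** Let $G\subseteq\mathcal{G}$ and $f:\mathbb{R}^n\to\mathbb{R}$. A *lower G-approximation* of $f$ at $x$ is a function $g\in G$ such that

$$\liminf_{u\to0}\frac{f(x+u)-f(x)-g(u)}{\|u\|}\ge0. \tag{1}$$

If there is a pointwise greatest such function, it is called the *lower G-semiderivative* and denoted by $\underline{D}_Gf(x,\cdot)$, and $f$ is *lower G-semidifferentiable* at $x$. When no point is named, this is required at every point.

Taking $u=tv$ in (1) shows that every lower G-approximation lies below the lower Dini derivative:

$$g(v)\le D_-f(x,v):=\liminf_{t\to0^+}\frac{f(x+tv)-f(x)}{t}. \tag{2}$$

The following two examples serve only to discuss the hypotheses. The first shows that a mean value inequality requires some condition on G.

**Example 1** Let $n=1$, $f=0$ and $G=\{u\mapsto a|u|-u : a\in\mathbb{R}\}$. Condition (1) means $a-1\le0$ and $a+1\le0$, so the greatest approximation has $a=-1$. Hence, for every $x$,

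$$\underline{D}_Gf(x,1)=-2<0=f(1)-f(0).$$

The second shows that lower semidifferentiability does not imply lower semicontinuity.

**Example 2** Let $n=2$ and $G=\mathcal{G}$. On the unit circle choose smooth functions $\psi_j\ge0$, $j\ge1$, with pairwise disjoint supports, and points $w_j$ with $\psi_j(w_j)=1$. For $r\ge0$ and $\|w\|=1$ put

$$f(rw)=-\sum_{j\ge1} jr\,\psi_j(w)\,(\max\{1-jr,0\})^2 .$$

Away from the origin the sum is locally finite and $f$ is $C^1$. At the origin, $D_-f(0,rw)=-\sum_j jr\,\psi_j(w)$ is finite and does not exceed $f(rw)$. Thus $D_-f(x,\cdot)$ satisfies (1) at every $x$, and by (2) it is the lower G-semiderivative. Since $f(w_j/(2j))=-1/8$ and $f(0)=0$, the function $f$ is not lower semicontinuous.

## 2 The mean value inequality

The hypotheses of [1, Theorem 2] are the following.

*Property (B)* Each member of G has a finite lower bound near the origin.

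*Property (D)* Given $g\in G$ and $v\ne0$, the function

$$\widehat g(u)=\begin{cases} g(u)+tk & \text{if } u=tv \text{ with } t>0,\\ g(u) & \text{otherwise}\end{cases}$$

is in G for all sufficiently small $k>0$.

The range of $t$ is left implicit in [1]. The proof below applies word for word if $t$ ranges over all of $\mathbb{R}$, because outside the ray $\{tv:t>0\}$ it uses only $\widehat g\le g$.

**Theorem 1** *Let $G\subseteq\mathcal{G}$ have property (D) and let $f:\mathbb{R}^n\to\mathbb{R}$ be lower G-semidifferentiable. For any $x_1,x_2\in\mathbb{R}^n$ there is $x_0\in[x_1,x_2)$ with*

$$f(x_2)-f(x_1)\le\underline{D}_Gf(x_0,x_2-x_1).$$

*Proof* Put $v=x_2-x_1$ and $m=f(x_2)-f(x_1)$. If $v=0$ both sides vanish, so let $v\ne0$. By (1) and positive homogeneity, for each $x$ and all small $|t|$,

$$f(x+tv)-f(x)\ge|t|\,\big(\min\{\underline{D}_Gf(x,v),\underline{D}_Gf(x,-v)\}-\|v\|\big).$$

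Hence $t\mapsto f(x_1+tv)-tm$ is lower semicontinuous. It has equal values at $0$ and $1$, so it attains its minimum over $[0,1]$ at some $c<1$. For $x_0=x_1+cv$ this gives

$$f(x_0+tv)-f(x_0)\ge tm\qquad\text{for all small } t>0. \tag{3}$$

Let $g=\underline{D}_Gf(x_0,\cdot)$ and suppose that $g(v)<m$. Take $\widehat g\in G$ from (D), with $k$ so small that $g(v)<\widehat g(v)\le m$. Then $\widehat g$ satisfies (1) at $x_0$. Indeed, outside the ray $\{tv:t>0\}$ we have $\widehat g\le g$, and on the ray the quotient in (1) is nonnegative near $0$, by (3) and $\widehat g(tv)\le tm$. This is impossible, since $g$ is the greatest lower G-approximation. Therefore $m\le g(v)$. □

**Remark 1** Property (N) of [1] asks that, for each $g\in G$, the function $g+k\|\cdot\|$ be in G for all small $k\ge0$. The Rolle-type statement [1, Theorem 1] asserts that, under (B) and (N), a lower G-semidifferentiable $\varphi:\mathbb{R}\to\mathbb{R}$ with $\varphi(0)=\varphi(1)$ satisfies $\underline{D}_G\varphi(c,1)\ge0$ for some $c\in[0,1)$. The class in Example 1 has both properties, and the conclusion fails for $\varphi=0$. The reason is that (N) forces the lower limit in (1) to vanish for the semiderivative, but this may happen from the left only. The same example shows that $tk$ in (D) cannot be replaced by $|t|k$ on the whole line.

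**Remark 2** Under (B), homogeneity gives each $g\in G$ a bound $g\ge-M\|\cdot\|$, so (1) makes $f$ lower semicontinuous at $x$. The function of Example 2 is therefore covered by Theorem 1, with $G=\mathcal{G}$, but is not covered by [1, Theorem 2] for any choice of G.

## 3 Some consequences

The last step of the proof also identifies the semiderivative. It shows that Theorem 1 is a form of the mean value inequality for Dini derivatives [2,4].

**Theorem 2** *If $G\subseteq\mathcal{G}$ has property (D) and $f$ is lower G-semidifferentiable at $x_0$, then $\underline{D}_Gf(x_0,\cdot)=D_-f(x_0,\cdot)$.*

*Proof* Both sides vanish at $0$. For $v\ne0$, every real $m<D_-f(x_0,v)$ satisfies (3), so the last paragraph of the proof of Theorem 1 gives $m\le\underline{D}_Gf(x_0,v)$. Hence $D_-f(x_0,v)\le\underline{D}_Gf(x_0,v)$, and the reverse inequality is (2). □

Finally, the applications in [1, Theorems 3–5] hold without (B). The deductions are essentially those of [1], and we include them for completeness.

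**Theorem 3** *Let $G\subseteq\mathcal{G}$ have property (D) and let $f:\mathbb{R}^n\to\mathbb{R}$ be lower G-semidifferentiable.*

(i) *$f$ is Lipschitz with constant $L$ if and only if $\underline{D}_Gf(x,v)\le L\|v\|$ for all $x,v$.*

(ii) *If $C$ is a convex pointed cone and $\underline{D}_Gf(x,v)\le0$ for all $x$ and all $v\in C$, then $f(x_2)\le f(x_1)$ whenever $x_2-x_1\in C$.*

(iii) *$f$ is quasiconvex if and only if, for all $x_1,x_2$,*

$$\min\{\underline{D}_Gf(x_1,x_2-x_1),\ \underline{D}_Gf(x_2,x_1-x_2)\}\le0. \tag{4}$$

*Proof* Theorem 1 gives (ii) and the sufficiency in (i). The necessity in (i) follows from (2).

Let $f$ be quasiconvex and, by symmetry, let $f(x_2)\le f(x_1)$. Then $f\le f(x_1)$ on the segment joining these points, and (2) gives (4). If $f$ is not quasiconvex, some point $b$ strictly between two points $a$ and $c$ has $f(b)>\max\{f(a),f(c)\}$. Theorem 1 provides $x_1\in[a,b)$ and $x_2\in[c,b)$ with $\underline{D}_Gf(x_1,b-a)>0$ and $\underline{D}_Gf(x_2,b-c)>0$. The vectors $x_2-x_1$ and $x_1-x_2$ are positive multiples of $b-a$ and $b-c$ respectively, so (4) fails. □
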